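# The Price of a Learned Decision-Maker: Prediction Error versus Regret in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurate the scores of a contextual bandit algorithm can be if it must also explore by playing the highest score. The question comes from EE-Net, which asks one score both to predict the reward and to select the arm, and trains a "decision-maker" for this purpose. We find the minimax trade-off between regret and the cumulative squared error of the played scores, up to logarithmic factors, for every fixed number $n\ge2$ of arms. For reward classes of polynomial size, it consists of two power laws joining the (error, regret) pairs

$$\big(1,\;T^{1-\frac1{2n}}\big),\qquad \big(T^{\frac1{2n+1}},\;T^{\frac{2n-1}{2n+1}}\big),\qquad \big(\sqrt T,\;\sqrt T\big).$$

Consequently, a decision-maker that predicts nearly as well as its own exploitation input has worst-case regret $\widetilde\Omega(T^{1-1/(2n)})$, whatever exploration signal it receives. The optimal algorithm occasionally sets scores to zero, and it is polynomially better than every algorithm that only adds bonuses. We also determine the trade-off when the arms within a round are i.i.d.

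## 1 Introduction

Many contextual bandit algorithms compute a score for each arm separately and play the arm with the highest score. In NeuralUCB (Zhou et al., 2020), the score is a reward estimate plus a confidence width. In NeuralTS (Zhang et al., 2021), it is a reward estimate plus Gaussian noise.

EE-Net (Ban et al., 2022) learns the whole score. An exploitation network $f_1$ estimates the reward, an exploration network $f_2$ supplies a correction, and a decision-maker $f_3(f_1,f_2)$ combines them. For $f_3=f_1+f_2$, Ban et al. state two guarantees. Their Theorem 1 bounds the regret by $\widetilde O(\sqrt T)$, and their Lemma 5.1 bounds the cumulative prediction error of the played scores by $\widetilde O(\sqrt T)$. Their experiments also use a decision-maker trained by cross-entropy to predict the reward, which they do not analyze. Finally, they argue that the ability to explore "downward", by lowering a score, is an advantage over UCB.

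The two guarantees need qualification. For example, their Lemma 5.1 compares scores with realized rewards and fails for fair-coin rewards, and the journal version (Ban et al., 2026) adds a complexity term. We therefore treat the pair $(\sqrt T,\sqrt T)$ as a target, measure squared error against the mean reward, and restrict the mean reward to a finite class. Regression alone then has logarithmic error, so there appears to be much room for improvement.

In this paper, we show exactly how much of that room can be used (Table 1). The lower bounds hold for every architecture and training method.

**Table 1.** Optimal regret exponent when the squared error is at most $T^\beta$, $0\le\beta\le\frac12$. Here $n$ is fixed, the class has polynomial size, and logarithms are ignored.

| Setting | Regret exponent | At $\beta=0$ |
|---|---|---|
| Arbitrary scores | $1-\beta-\min\{\frac{1-2\beta}{2n-1},\frac{1-\beta}{2n}\}$ | $1-\frac1{2n}$ |
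| Upward exploration only | $1-\beta$ | $1$ |
| Arbitrary scores, i.i.d. arms of known law | $\max\{\frac12,(1-\beta)(1-\frac1n)\}$ | $1-\frac1n$ |

Our contributions are the following.

1. We prove a lower bound on the trade-off between error and regret, and give an algorithm that matches it along the whole curve. The pair $(\sqrt T,\sqrt T)$ is attainable, and neither exponent can be lowered while the other is kept.
2. We prove that downward exploration gives a polynomial advantage at every error exponent below $1/2$, and we determine its size.
3. We solve the same problem for i.i.d. arms, the model in which EE-Net was analyzed.
4. We show that a well-trained decision-maker can turn an algorithm with $O(\sqrt{T\log T})$ regret into one with $\widetilde\Omega(T^{1-1/(2n)})$ regret.

Section 3 defines the problem and Section 4 gives the algorithm. Section 5 states the bounds, and Section 6 applies them to decision-makers and neural rewards. The main proofs are in the appendices.

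## 2 Related Work

**Contextual bandits with regression.** For a finite class $\mathcal F$, the minimax regret is of order $\sqrt{nT\log|\mathcal F|}$ up to logarithms (Agarwal et al., 2012). SquareCB (Foster and Rakhlin, 2020) attains it with accurate forecasts, and Deb et al. (2024) study a neural version. These methods do not play the highest forecast. They use the inverse-gap weighting of Abe and Long (1999), whose analysis we borrow. Feel-Good Thompson Sampling (Zhang, 2022) plays the highest score and has $\sqrt T$ regret, so our lower bound applies to the error of its scores.

Our hard classes hide a few good arms among many candidates, as in Foster et al. (2018, 2021). Heavy-tailed perturbations are also a known device (Abernethy et al., 2015). The new ingredients are a bound on how much an accurate score can explore (Lemma 1) and the scheme that attains it.

**Greedy and nearly greedy play.** The closest lower bound that we know is due to Banihashem et al. (2023). In non-contextual bandits, they show that indices confined to confidence intervals with parameter $\eta$ incur regret $Te^{-O(\eta)}$. Slivkins et al. (2025) characterize when greedy least squares fails on finite classes. We constrain only the cumulative error on played arms, so individual scores can be arbitrary.

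**Accuracy versus reward.** Erraqabi et al. (2017) and Simchi-Levi and Wang (2023) trade regret against the final accuracy of estimated means or gaps. There, accuracy calls for more exploration, whereas here it limits exploration. The fact that forecasts of unchosen actions are never tested is central to decision markets (Othman and Sandholm, 2010), and our downward step exploits it.

## 3 Problem Definition

In round $t\in[T]$, the learner receives a *slate* of $n\ge2$ arms $x_{t,1},\dots,x_{t,n}$. It plays one arm $x_t$ and observes a reward $r_t\in[0,1]$ with conditional mean $h(x_t)$. The unknown function $h$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions.

Slates are i.i.d. across rounds. We say that the problem has *i.i.d. arms* if the $n$ arms of a slate are also independent draws from one distribution $\mathcal D$.

**Definition 3.1.** A *score-based learner* chooses a scoring rule $S_t$ before seeing slate $t$, using the past and its own randomness. The rule maps an arm to a distribution on $[0,1]$. Given $S_t$ and the slate, the scores $s_{t,i}\sim S_t(x_{t,i})$ are independent. The learner plays an arm of highest score and may break ties in any way. The learner is *upward* if $s_{t,i}\ge\min_{f\in\mathcal F}f(x_{t,i})$ always holds.

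Write $s_t$ for the score of the played arm. The regret and the *error* are

$$\mathbf R_T=\mathbb E\sum_{t=1}^T\Big(\max_i h(x_{t,i})-h(x_t)\Big),\qquad \mathbf E_T=\mathbb E\sum_{t=1}^T\big(s_t-h(x_t)\big)^2 .$$

Clipping real scores to $[0,1]$ keeps the played arm a maximizer and cannot increase the error. The definition therefore covers NeuralUCB, NeuralTS, and Algorithm 1 of Ban et al. (2022) with either decision-maker, including its random choice of past parameters. Adding a nonnegative bonus to an estimate in the convex hull of $\mathcal F$ gives an upward learner.

**Notation.** The cross-entropy loss is $\ell(p,r)=-r\log p-(1-r)\log(1-p)$, and $\mathrm{kl}$ is the Bernoulli relative entropy. We often use $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $(1-1/n)^{n-1}\ge1/3$.

## 4 Proposed Method: Boost-and-Mute

The algorithm has parameters $\gamma>0$, $\kappa\in(0,1]$ and $\pi,y\in[0,1]$, and it has three parts.

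**1) Exploitation.** The estimate $f_{1,t}$ is the average of the functions $f\in\mathcal F$ with weights proportional to $\exp(-\sum_{\tau<t}\ell(f(x_\tau),r_\tau))$.

**2) Upward exploration.** Random arms are *boosted* by at most $\kappa$. This reaches arms whose estimates are close to the best one.

**3) Downward exploration.** Random arms are *muted*, meaning that they get score zero. Any arm is reached when its $n-1$ competitors are muted, and it is then played with its undistorted estimate. The played score is distorted only when all $n$ arms are muted.

> **Algorithm 1 (round $t$).**
>
> 1. Give each arm the raw score $f_{1,t}(x_{t,i})$.
> 2. Draw one of three modes, independently of the slate.
>    - *Upward*, with probability $1/2$. Draw $U$ uniformly from $(0,1]$ and set $Z=\min\{\kappa,1/(\gamma U)\}$. Independently for each arm, add $Z$ to its raw score with probability $1/n$.
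>    - *Downward*, with probability $\pi/2$. Independently for each arm, set its raw score to $-1$ with probability $(1-1/n)y$.
>    - *Plain*, otherwise. Change nothing.
> 3. Play the highest raw score, preferring boosted arms in ties. The scores $s_{t,i}$ are the raw scores clipped to $[0,1]$.

The mode and $Z$ are part of the rule $S_t$, so this learner is score-based.

**Remark 4.1 (Choice of direction).** Inverse-gap weighting plays an arm with estimated gap $g$ at rate about $1/(\gamma g)$. Reaching this rate by boosting costs error about $g/\gamma$ per round, while muting costs about $y/(\gamma g)$. Thus we should boost for gaps below $\sqrt y$ and mute for larger gaps. A smaller $y$ requires more downward rounds, which are limited both by their regret and by $\pi\le1$. These two limits produce the two power laws.

## 5 Regret Analysis

The parameter $k$ measures the size of the class, and $B$ is the error budget.

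**Assumption 5.1.** $k$ is an integer with $1\le k\le2^{-18}T$, and $k\le B\le\sqrt{kT}$.

This assumption is in force in all three theorems. Larger budgets do not help, because regret of order $\sqrt{kT}$ is unavoidable (Lemma 3). Put $c=2^{-40}$ and

$$\theta=\max\left\{\Big(\frac{B^2}{kT}\Big)^{\frac2{2n-1}},\ \Big(\frac BT\Big)^{\frac1n}\right\},\qquad \Phi=\frac{kT}{B}\sqrt\theta .$$

**Theorem 1 (The trade-off).**

(a) There are a class with $|\mathcal F|\le T^k$ and a slate distribution such that every score-based learner has, for some $h\in\mathcal F$,
$$\mathbf E_T>B\qquad\text{or}\qquad \mathbf R_T\ge c\,\Phi/n .$$

(b) For every class with $\log|\mathcal F|\le k$, Algorithm 1 can be tuned so that $\mathbf E_T\le4B$ and $\mathbf R_T\le(n+4)\Phi$. This holds even if the slates are chosen adaptively from the past.

**Theorem 2 (Upward learners).**

(a) There are a class with $|\mathcal F|\le T^k$ and a slate distribution such that every upward learner has $\mathbf E_T>B$ or $\mathbf R_T\ge c\,kT/B$ for some $h\in\mathcal F$.

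(b) If $\log|\mathcal F|\le k$, an upward learner achieves $\mathbf E_T\le3B$ and $\mathbf R_T\le(n+3)kT/B$.

**Theorem 3 (I.i.d. arms).** Let $\Psi=\max\{\sqrt{kT},\,k(T/B)^{1-1/n}\}$.

(a) There are a class with $|\mathcal F|\le T^k$ and an arm distribution $\mathcal D$ such that every score-based learner has $\mathbf E_T>B$ or $\mathbf R_T\ge c\,\Psi$ for some $h\in\mathcal F$.

(b) If $\log|\mathcal F|\le k$ and $\mathcal D$ is known, a score-based learner achieves $\mathbf E_T\le3B\log T$ and $\mathbf R_T\le(n+3)\Psi$.

The hard instances depend on $(n,T,k,B)$, and the lower bounds hold even when the learner knows the slate distribution. In each theorem, the two parts agree up to powers of $n$ and $\log T$.

**Comparison with existing works.** SquareCB has regret $O(\sqrt{nkT})$, while its forecasts have error $O(k)$. Theorem 1 shows that these two guarantees cannot be combined once the highest forecast must be played. At $B=k$, the optimal regret is of order $k^{1/(2n)}T^{1-1/(2n)}$.

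**Remark 5.1 (The target of EE-Net).** For general slates and any fixed $n$, regret $\widetilde O(\sqrt T)$ forces error $\widetilde\Omega(\sqrt T)$. With i.i.d. arms, the error exponent can be lowered to $\frac{n-2}{2n-2}$ at the same regret, and no further.

**Remark 5.2 (The value of downward exploration).** The rates in Theorems 1 and 2 differ by the factor $\sqrt\theta$. For two arms and polylogarithmic error, upward learners have regret $\widetilde\Omega(T)$, while muting gives $\widetilde O(T^{3/4})$. This supports the intuition of Ban et al. that lowering scores is useful, although the mechanism is different. Muting lowers scores at random and makes no attempt to detect overestimates.

**Hard instances.** Fix $\Delta\in(0,1/4]$ and an integer $M\ge1$, and put $N=kM$. Each arm has an observable type: *standard*, *poor*, or one of $N$ *candidates* $(j,m)\in[k]\times[M]$. Given their types, arms are drawn independently from fixed distributions, one per type, with disjoint supports.

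Rewards are Bernoulli. The class consists of the functions $h_v$, $v\in\{0,\dots,M\}^k$, given by

$$h_v(\text{standard})=\tfrac12,\qquad h_v(\text{poor})=\tfrac14,\qquad h_v(j,m)=\begin{cases}\frac12+\Delta,&v_j=m,\\ \frac12-\Delta,&v_j\ne m.\end{cases}$$

A candidate with mean $\frac12-\Delta$ is a *dud*. Let $W_v$ be the expected number of plays of duds under $h_v$. A *test slate* for a candidate contains that candidate and $n-1$ standard arms. The *mixed distribution* gives probability $1/3$ to each of the following slates:

- (I) $n$ standard arms;
- (II) one standard arm and $n-1$ poor arms;
- (III) a test slate for a uniformly random candidate.

Low regret requires many plays of duds. To play a dud, the learner must raise its score or lower the scores of standard arms. Slates (I) and (II) make the second option costly, because the scoring rule does not know which slate will arrive. The next lemma quantifies this and is the main step in the lower bound.

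**Lemma 1.** Fix $v$ and use the mixed distribution. If a score-based learner has $\mathbf E_T\le B$ and $\mathbf R_T\le\Phi$ under $h_v$, then
$$W_v\le\frac{4nB}{\Delta^2}+\frac{132B}{\theta}.$$
If an upward learner has $\mathbf E_T\le B$ under $h_v$, then $W_v\le4B/\Delta^2$.

## 6 Examples

**Learned decision-makers.** Let $f_1$ be the estimate of Section 4, and let $f_2$ be any exploration signal computed separately for each arm. Let the score be $f_3(f_1,f_2)\in[0,1]$. Both $f_2$ and $f_3$ may be updated in any way between rounds.

**Corollary 6.1.** Let $T\ge2^{18}$, $b\ge0$ and $B=b+\log T\le\sqrt T$. Suppose that, on every instance, the decision-maker is within $b$ of its first input in cross-entropy:
$$\mathbb E\sum_t\ell(s_t,r_t)\le\mathbb E\sum_t\ell(f_{1,t}(x_t),r_t)+b .$$
Then some instance with $|\mathcal F|\le T$ gives $\mathbf R_T\ge\frac cn(T/B)^{1-1/(2n)}$. Some instance with $|\mathcal F|\le T$ and i.i.d. arms gives $\mathbf R_T\ge c(T/B)^{1-1/n}$.

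*Proof.* Whenever $|\mathcal F|\le T$, the hypothesis and Lemma 5 give $\mathbb E\sum_t\mathrm{kl}(h(x_t),s_t)\le B$. Hence $\mathbf E_T\le B$ for every $h\in\mathcal F$. Apply Theorems 1(a) and 3(a) with $k=1$. ∎

For example, let $\mathcal G$ be a finite family of maps from the pair $(f_1,f_2)$ to $[0,1]$ that contains the projection onto $f_1$. Exponential weights over $\mathcal G$ has $b=\log|\mathcal G|$, by the argument of Lemma 5.

In contrast, let $f_2$ be the boost of Algorithm 1 with $\kappa=1$, $\pi=0$ and $\gamma=\sqrt{T/\log T}$. By Lemma 6, the fixed rule $f_1+f_2$ has regret at most $(n+3)\sqrt{T\log T}$ on every class with $|\mathcal F|\le T$. Learning to combine the same two inputs thus increases the worst-case regret polynomially.

We do not claim that gradient descent attains a particular $b$. The corollary limits every training procedure according to how well it minimizes cross-entropy. A hybrid that uses $f_1+f_2$ for the first $T_0$ rounds adds at most $T_0$ to the error in those rounds, so a constant warm-up does not change the exponents.

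**Neural rewards.** The hard instances can be realized by small ReLU networks. For $d=O(\log(nT))$, assign to the types unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. Represent an arm with type vector $u$ by $(1,u,z)/\sqrt3$, where $z$ is uniform on the unit sphere of $\mathbb R^d$.

The indicator of type $u'$ is $\max\{0,2\langle u',u\rangle-1\}$, which is one bias-free ReLU unit of the arm. Hence each $h_v$ is a two-layer network with at most $k+3$ units. All arms have unit norm. Since $\mathbb P(\langle z,z'\rangle>1/2)\le e^{-d/8}$, all $nT$ arms are pairwise at least $1/\sqrt3$ apart with probability at least $1-1/T$.

## 7 Conclusion

We determined the minimax trade-off between prediction error and regret for learners that score arms separately and play the highest score. Accurate scores limit exploration, so a decision-maker trained only to predict rewards can undo a good exploration signal. Downward exploration recovers a polynomial part of the loss. The exact dependence on a growing number of arms, and the trade-off for specific classes such as linear functions, remain open.

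## Appendix A. Proof of Theorem 1

We first prove the theorem and then the lemmas it uses. The definitions give $B^2/(kT)\le\theta\le1$, and hence $B\le\sqrt{kT}\le\Phi$. Since $B/\Phi=B^2/(kT\sqrt\theta)$, they also give

$$\theta^{n-1}\ge B/\Phi\quad\text{and}\quad\theta^n\ge B/T,\quad\text{with equality in at least one.}\tag{A.1}$$

*Proof of (a).* Put $R=2^{-23}\Phi/n$. If $R<\sqrt{kT}$, Lemma 3 gives regret at least $2^{-17}R=c\Phi/n$.

Otherwise, put $\Delta=\sqrt\theta/4$. Since $B\ge k$, we have $100R/T\le\Delta\le1/4$, so we may use the instance of Lemma 4. Suppose that a learner has $\mathbf E_T\le B$ and $\mathbf R_T\le R$ for every $v$. By Lemma 4, some $v$ satisfies
$$W_v>\frac{2^{-17}kT}{R\Delta}=\frac{256\,nB}{\theta}.$$
Lemma 1 gives $W_v\le(64n+132)B/\theta\le130nB/\theta$, a contradiction.

*Proof of (b).* Take
$$\gamma=\Phi/k=T\sqrt\theta/B,\qquad\kappa=\sqrt\theta,\qquad y=\theta,\qquad\pi=B/(T\theta^n).$$
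By (A.1), $\pi\le1$ and $T\pi y\le\Phi$. Also $\pi y^{n-1}=B/(T\theta)=1/(\gamma\kappa)$, so Lemma 6 applies. Finally, $T/\gamma=kT/\Phi\le\Phi$ and $T\kappa/\gamma=T\pi y^n=B$. Therefore $\mathbf R_T\le(n+4)\Phi$ and $\mathbf E_T\le k+3B\le4B$. ∎

**Proof of Lemma 1.** Condition on the past and on $S_t$. The slate is independent of both. Let $b_t$, $\rho_t$ and $w_t$ be the conditional expected squared error, expected regret, and probability of playing a dud in round $t$.

The scores of the standard arms in a slate are independent, and their common law does not depend on the kind of slate. For a score $s$ with this law, put
$$a_t=\mathbb P\big(\tfrac38\le s<\tfrac12-\tfrac\Delta2\big),\qquad y_t=\mathbb P\big(s<\tfrac38\big).$$

*Slate (I).* If all $n$ scores are below $3/8$, the played score is off by at least $1/8$. Hence
$$y_t^n\le192\,b_t.\tag{A.2}$$

*Slate (II).* Suppose first that the standard arm has a score in $[\frac38,\frac12-\frac\Delta2)$. If it is played, its score is off by at least $\Delta/2$. Otherwise a poor arm is played with score at least $3/8$, which is off by at least $1/8\ge\Delta/2$.

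Suppose next that the standard arm has a score below $3/8$. Either it is played, with squared error at least $1/64$, or the regret is $1/4$. The two cases give
$$a_t\le12\,b_t/\Delta^2,\qquad y_t\le192\,b_t+12\rho_t.\tag{A.3}$$

*Slate (III).* A dud played with score at least $\frac12-\frac\Delta2$ has squared error at least $\Delta^2/4$. If a dud is played with a lower score, then all $n-1$ standard arms have scores below $\frac12-\frac\Delta2$. Thus
$$w_t\le\frac{4b_t}{\Delta^2}+\frac{(a_t+y_t)^{n-1}}3.$$
An upward learner has $a_t=y_t=0$, and summing over $t$ proves the second claim. In general, $a_t+y_t\le1$ gives $(a_t+y_t)^{n-1}\le(n-1)a_t+y_t^{n-1}$. By (A.3),
$$w_t\le\frac{4nb_t}{\Delta^2}+\frac{y_t^{n-1}}3.\tag{A.4}$$

It remains to sum the last term. By (A.2), $\mathbb E\sum_ty_t^n\le192B$. By (A.3) and $B\le\Phi$, $\mathbb E\sum_ty_t\le204\Phi$. Considering $y_t\ge\theta$ and $y_t<\theta$ separately, we get
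$$y_t^{n-1}\le y_t^n/\theta+\min\{\theta^{n-1},\ \theta^{n-2}y_t\}.$$
Therefore
$$\mathbb E\sum_ty_t^{n-1}\le\frac{192B}\theta+\min\{T\theta^{n-1},\,204\Phi\theta^{n-2}\}\le\frac{396B}\theta,$$
where the last step uses the equality in (A.1). Summing (A.4) completes the proof. ∎

Lemmas 2–4 use a standard change of measure. They hold for all learners, whether score-based or not.

**Lemma 2.** Suppose that, for each candidate, a test slate for it has the same probability $\lambda$, and that $\lambda T\Delta^2\ge2$. Then $|\mathcal F|\le T^k$, and every learner satisfies
$$\max_vW_v>\frac N{512\Delta^2}\qquad\text{or}\qquad\max_v\mathbf R_T(h_v)\ge\frac{k\lambda T\Delta}{32}.$$

*Proof.* We have $\lambda T\ge32$ and $M\le1/\lambda\le T/32$, so $|\mathcal F|=(M+1)^k\le T^k$.

Let $Q_{jm}$ count the plays of candidate $(j,m)$. Let $L_{jm}$ count its test slates in which it is not played. Fix the coordinates $v_{-j}$, and let $\mathbb P_0$ and $\mathbb P_m$ be the laws of the interaction when $v_j=0$ and $v_j=m$. Call $(j,m,v_{-j})$ *light* if $\mathbb E_0Q_{jm}\le1/(128\Delta^2)$.

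For a light triple, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_m)=\mathbb E_0[Q_{jm}]\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2\,\mathbb E_0Q_{jm}\le\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

By Chebyshev's inequality, fewer than $\lambda T/2$ test slates for $(j,m)$ occur with probability at most $4/(\lambda T)\le1/8$. By Markov's inequality, $\mathbb P_0(Q_{jm}>\lambda T/4)\le1/64$. Hence $\mathbb P_0(L_{jm}\ge\lambda T/4)\ge3/4$. The same event has probability at least $1/2$ under $\mathbb P_m$, so
$$\mathbb E_mL_{jm}\ge\lambda T/8.\tag{A.5}$$

Now draw the coordinates of $v$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[M]$. Let $\omega$ be the probability that $(j,m,v_{-j})$ is light when $(j,m)$ is uniform and independent of $v$. Counting only the groups with $v_j=0$, the average of $W_v$ is at least $\frac N2\cdot\frac{1-\omega}{128\Delta^2}$. If the first alternative fails, then $\omega\ge1/2$.

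The regret under $h_v$ is at least $\Delta\sum_{j:v_j\ne0}\mathbb E L_{jv_j}$. By (A.5), its average over $v$ is at least $\Delta\cdot\frac k2\cdot\omega\cdot\frac{\lambda T}8\ge k\lambda T\Delta/32$. ∎

**Lemma 3.** There is an instance with i.i.d. arms and $|\mathcal F|\le T^k$ on which every learner has $\max_v\mathbf R_T(h_v)\ge2^{-17}\sqrt{kT}$.

*Proof.* Take $M=1$, $\varepsilon=1/1536$ and $\Delta=96\sqrt{k/T}\le1/4$. Each arm is a uniformly random candidate with probability $\varepsilon/n$, and is standard otherwise. Then $\lambda\ge\varepsilon/(3k)$ and $\lambda T\Delta^2\ge2$.

In the second alternative of Lemma 2, the regret is at least $\varepsilon T\Delta/96$. In the first, some $W_v$ exceeds $\varepsilon T/3072$. The expected number of slates without a standard arm is $T(\varepsilon/n)^n\le\varepsilon T/6144$, and playing a dud in any other slate costs at least $\Delta$. In both cases the regret is at least $\varepsilon T\Delta/6144\ge2^{-17}\sqrt{kT}$. ∎

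**Lemma 4.** Let $R\ge\sqrt{kT}$ and $100R/T\le\Delta\le1/4$. Use the mixed distribution with $M=\lfloor T\Delta/(100R)\rfloor$. Then $|\mathcal F|\le T^k$, and a learner with $\mathbf R_T\le R$ for every $v$ has $\max_vW_v>2^{-17}kT/(R\Delta)$.

*Proof.* Here $\lambda=1/(3kM)$, so
$$\lambda T\Delta^2\ge\frac{100R\Delta}{3k}\ge\frac{10^4R^2}{3kT}\ge2.$$
Since $k\lambda T\Delta/32=T\Delta/(96M)>R$, the first alternative of Lemma 2 holds. The claim follows from $M\ge T\Delta/(200R)$. ∎

The next lemma is the classical bound for exponential weights.

**Lemma 5.** For any way of selecting arms,
$$2\,\mathbb E\sum_t\big(f_{1,t}(x_t)-h(x_t)\big)^2\le\mathbb E\sum_t\big[\ell(f_{1,t}(x_t),r_t)-\ell(h(x_t),r_t)\big]\le\log|\mathcal F|.$$

*Proof.* The map $p\mapsto e^{-\ell(p,r)}=p^r(1-p)^{1-r}$ is concave. Hence the total weight is multiplied by at most $e^{-\ell(f_{1,t}(x_t),r_t)}$ in round $t$. It starts at $|\mathcal F|$ and is never smaller than the weight of $h$, which proves the second inequality. Each loss difference has conditional mean $\mathrm{kl}(h(x_t),f_{1,t}(x_t))$, which proves the first. ∎

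**Lemma 6.** Suppose that $\kappa=1$ or $\pi y^{n-1}\ge1/(\gamma\kappa)$. Then Algorithm 1 satisfies
$$\mathbf R_T\le\frac{3T}\gamma+T\pi y+n\gamma\log|\mathcal F|,\qquad\mathbf E_T\le\log|\mathcal F|+\frac{2T\kappa}\gamma+T\pi y^n .$$

*Proof.* Condition on the past and the slate, and write $f=f_{1,t}$. Let $I$ be the played index and $p_i=\mathbb P(I=i)$. Put
$$g_i=\max_jf(x_{t,j})-f(x_{t,i}),\qquad d_i=h(x_{t,i})-f(x_{t,i}),\qquad V_t=\sum_ip_id_i^2.$$
By Lemma 5, $\mathbb E\sum_tV_t\le\frac12\log|\mathcal F|$. Note that $\mathbb P(Z\ge z)=\min\{1,1/(\gamma z)\}$ for $0<z\le\kappa$.

*Selection probabilities.* We claim that
$$p_i\ge\frac1{6n\max\{1,\gamma g_i\}}.\tag{A.6}$$
If $g_i\le\kappa$, arm $i$ is played when the mode is upward, it is the only boosted arm, and $Z\ge g_i$. This gives (A.6).

If $g_i>\kappa$, then $\kappa<1$. Arm $i$ is played when the mode is downward and it is the only unmuted arm. This event has probability at least
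$$\frac\pi2\cdot\frac1n\cdot\frac{y^{n-1}}3\ge\frac1{6n\gamma\kappa},$$
which again gives (A.6).

*Regret.* For an optimal index $*$, the regret of the round is $(d_*-g_*)+g_I-d_I$. With $G=\max\{g_*,1/\gamma\}$, the inequality $d_*\le G+d_*^2/(4G)$ and (A.6) give
$$d_*-g_*\le\frac1\gamma+\frac32n\gamma V_t.\tag{A.7}$$

In the upward mode, an arm with $g_i>0$ is played only if it is boosted and $Z\ge g_i$, which has probability at most $1/(n\gamma g_i)$. In the downward mode, $g_I>0$ only if a fixed maximizer of $f$ is muted. Hence $\mathbb Eg_I\le1/\gamma+\pi y$.

Finally, $\mathbb E(-d_I)\le1/\gamma+\gamma V_t/4$. Adding the three bounds and summing over $t$ proves the regret bound.

*Error.* We have $\mathbb EZ^2=\int_0^\kappa2z\,\mathbb P(Z\ge z)\,dz\le2\kappa/\gamma$. In the downward mode, $s_t\ne f(x_t)$ only if all arms are muted. Thus $\mathbb E(s_t-f(x_t))^2\le\kappa/\gamma+\pi y^n/2$. Now sum the inequality $(s_t-h(x_t))^2\le2(s_t-f(x_t))^2+2d_I^2$ over $t$. ∎

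## Appendix B. Proof of Theorem 2

*Proof of (a).* Put $R=2^{-21}kT/B$. If $R<\sqrt{kT}$, use Lemma 3. Otherwise use Lemma 4 with $\Delta=1/4$, which is allowed because $B\ge k$. An upward learner with $\mathbf E_T\le B$ and $\mathbf R_T\le R$ for every $v$ would have $W_v>64B$ for some $v$. Lemma 1 gives $W_v\le64B$, a contradiction.

*Proof of (b).* Algorithm 1 with $\kappa=1$, $\pi=0$ and $\gamma=T/B$ is upward. Lemma 6 gives $\mathbf E_T\le3B$ and $\mathbf R_T\le3B+nkT/B\le(n+3)kT/B$. ∎

## Appendix C. Proof of Theorem 3

*Proof of (a).* If $\Psi\le2^{11}\sqrt{kT}$, use Lemma 3. Otherwise $\Psi=k(T/B)^{1-1/n}>2^{20}k$. Take
$$\Delta=\tfrac14,\qquad M=\lceil8224B/k\rceil,\qquad u=\tfrac1n(B/T)^{1/n}.$$
Let each arm be a uniformly random candidate with probability $u$, and standard otherwise. Since $N\le8225B$,
$$\lambda T=\frac{Tnu(1-u)^{n-1}}N\ge\frac{2^{-15}\Psi}k\ge32,$$
so Lemma 2 applies.

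Suppose that $\mathbf E_T\le B$ for every $v$. Fix $v$, condition on the past and $S_t$, and define $b_t,w_t$ as in the proof of Lemma 1. Now let $y_t$ be the probability that a random arm is standard and has a score below $3/8$. Considering slates in which all $n$ arms have this property gives $y_t^n\le64b_t$.

A dud is played with score at least $3/8$ with probability at most $64b_t$. If a dud is played with a lower score, every arm in the slate is either a candidate or a standard arm with score below $3/8$. This event has probability $(u+y_t)^n$. By convexity,
$$(u+y_t)^n\le\frac{(nu)^n}n+\frac{y_t^n}{(1-1/n)^{n-1}}\le\frac BT+3y_t^n.$$
Therefore $w_t\le256b_t+B/T$, and $W_v\le257B\le N/32$. The second alternative of Lemma 2 must hold, so some $v$ has regret at least $k\lambda T/128\ge2^{-22}\Psi$.

*Proof of (b).* Write $f=f_{1,t}$. Give each arm an independent uniform variable $\xi_i\in[0,1]$ and the rank
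$$q_i=\mathcal D\{f<f(x_{t,i})\}+\xi_i\,\mathcal D\{f=f(x_{t,i})\}.$$
Given the past, the ranks are independent and uniform on $[0,1]$, and the arm of largest rank maximizes $f$.

Run Algorithm 1 with $\gamma=\Psi/k$, $\kappa=1$ and $\pi=0$, with two changes. In the plain mode, play the arm of largest rank. In the upward mode, a boosted arm receives $\min\{Z,\kappa(q_i)\}$, where
$$\kappa(q)=\min\{1,\ 1/(\gamma q^{n-1})\}.$$
This learner is score-based. We follow the proof of Lemma 6, conditioning also on the ranks.

If $g_*\le\kappa(q_*)$, then (A.6) holds for the optimal arm, and so does (A.7). Otherwise $g_*>\kappa(q_*)=1/(\gamma q_*^{n-1})$, and
$$d_*-g_*\le\frac{d_*^2}{4g_*}\le\frac\gamma4\sum_iq_i^{n-1}d_i^2 .$$
Given arm $i$ and its rank, it has the largest rank with probability $q_i^{n-1}$. The plain mode has probability $1/2$, so averaging over the slate and ranks gives $\mathbb E\sum_iq_i^{n-1}d_i^2\le2\,\mathbb EV_t$.

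The bounds on $g_I$ and $-d_I$ are unchanged. The expected regret of round $t$ is thus at most $3/\gamma+(\frac32n+\frac34)\gamma\,\mathbb EV_t$. Summing gives $\mathbf R_T\le3T/\gamma+n\gamma k\le(n+3)\Psi$.

For the error, bound $(s_t-f(x_t))^2$ by the sum of the squared boosts of all arms. Its expectation is at most $\gamma^{-1}\int_0^1\kappa(q)\,dq$. With $q_0=\gamma^{-1/(n-1)}$, we have $\kappa(q)\le\min\{1,q_0/q\}$, so the integral is at most $q_0(1+\log\gamma)$. Since $(T/B)^{1-1/n}\le\gamma\le T$,
$$\mathbf E_T\le k+2T\gamma^{-n/(n-1)}(1+\log T)\le B+2B(1+\log T)\le3B\log T.\qquad∎$$
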